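# Incentive-Based Load Curtailment with Few Broadcasts: A Multiscale Response Learning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system operator that buys load reductions must learn how users respond to incentives, and every observation costs a broadcast. For this bilevel problem, Jiang, Dörfler, and Bolognani bounded the Frank–Wolfe gap of their Bi-ZOL algorithm up to a noise term that does not vanish. Under the same model and assumption, we give a deterministic algorithm whose corresponding term decays as $\tilde O(T^{-2})$ in the number $T$ of broadcasts. For a smoothing radius $\delta=O(\epsilon)$, it finds a $(\delta,\epsilon)$-stationary point that is also globally $\epsilon$-optimal with $\tilde O(\epsilon^{-1/2})$ broadcasts. Apart from the scale of the objective, the number of nodes and $1/\delta$ enter only logarithmically. We prove that the exponent $1/2$ is optimal for deterministic algorithms. For global optimality it is also optimal for randomized algorithms.

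## I. Introduction

Power systems with a large renewable share rely on flexible demand to stay in balance. A System Operator (SO) can obtain this flexibility without controlling any device, by announcing a payment for curtailment and letting end-users decide. The right payment depends on private discomfort costs and device capacities, so it must be learned from observed responses. These responses are nonsmooth because devices saturate. Each observation requires a round of communication with the whole population, which makes the number of broadcasts the natural measure of cost.

Jiang, Dörfler, and Bolognani [1] modeled this task as a bilevel program and proposed Bi-ZOL, a Frank–Wolfe method with a random two-point estimate of the response Jacobian. Their bound on the stationarity gap contains a noise term that no choice of parameters reduces. Jiang and Bolognani [2] later proved finite-time convergence in the same measure for general Lipschitz responses. Fischer and Paccagnan [3] obtained an $O(N^{3/2}\delta^{-1}\epsilon^{-4})$ bound for a related unconstrained method in dimension $N$ when $\delta=O(\epsilon)$. For the Goldstein Frank–Wolfe gap of [4], the best general zeroth-order rate we know is $O(N\delta^{-1}\epsilon^{-3})$, due to Buzaglo and Kornowski [5]. Deterministic methods for general Lipschitz objectives need exponentially many queries in $N$ [6], [7].

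These guarantees do not use two features of load curtailment. Each node responds only to its own incentive, so one broadcast samples $N$ curves at once. Moreover, each curve is concave for nonnegative incentives.

We propose Multiscale Response Learning (MRL), which exploits both features. It interpolates the curves on geometrically shrinking windows and keeps its iterates inside these windows by a slowly growing penalty. Its ingredients have clear precedents. The $n^{-2}$ error of adaptive concave interpolation is classical [8], [9], and related sampling rules appear in [10]. Refining a piecewise linear model around the current solution is standard in separable convex optimization [11]. The penalty comes from Ekeland's principle [12], and shrinking regions with a growing tolerance are used in gradient flow trapping [13], [14]. Our contribution is an analysis that combines these tools for a nonconvex problem over any compact convex set, in any dimension, together with lower bounds.

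Section II recalls the model. Section III presents the algorithm and its guarantee. Section IV gives lower bounds and a faster method for global optimization over boxes. Open questions are collected in the Conclusion.

## II. Problem: Incentive-Based Load Curtailment

The model is that of [1].

### A. SO's upper-level problem (leader)

The SO chooses incentives $\boldsymbol\lambda\in\Lambda\subset\mathbb R^N$ and receives nodal load reductions $\mathbf R\in\mathbb R^N$. Let $c_0$ be the total baseline load minus the target, and let $\rho>0$. The SO's cost is
$$\varphi(\boldsymbol\lambda,\mathbf R)=\boldsymbol\lambda^\top\mathbf R+\rho E(\mathbf R)^2,\qquad E(\mathbf R)=c_0-\mathbf 1^\top\mathbf R .$$

**Assumption 1.** $\Lambda$ is a nonempty compact convex set of Euclidean diameter at most $D$.

Let $[\underline\lambda_i,\overline\lambda_i]$ be the projection of $\Lambda$ on coordinate $i$. Let $W=\max_i(\overline\lambda_i-\underline\lambda_i)\le D$. We exclude the trivial case $W=0$.

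### B. End-users' lower-level problem (followers)

Node $i$ has a finite nonempty set $\mathcal K_i$ of devices. Given the incentive $t$, device $k$ minimizes $r^2/(2\alpha_k)-tr$ over $0\le r\le C_k$, where $\alpha_k,C_k>0$ are private. The nodal response is therefore
$$R_i(t)=\sum_{k\in\mathcal K_i}\alpha_k\min\{t_+,\,C_k/\alpha_k\},\qquad t_+=\max\{t,0\}.\tag{1}$$
It vanishes on $(-\infty,0]$, is nondecreasing and concave on $[0,\infty)$, and is Lipschitz with constant $L_i=\sum_{k\in\mathcal K_i}\alpha_k$. Put $L=\sum_iL_i$ and $L_R=\max_iL_i$.

Let $\mu_i$ be the measure that places mass $\alpha_k$ at each breakpoint $C_k/\alpha_k$. Its total mass is $L_i$. For $I=[a,b]\subset[0,\infty)$ with interior $I^\circ$, define the *defect*
$$d_i(I)=R_i\big(\tfrac{a+b}2\big)-\tfrac12\big(R_i(a)+R_i(b)\big).$$

**Proposition 1.** Let $\ell$ be the chord of $R_i$ over $I$. On $I$,
$$0\le R_i-\ell\le\min\{2d_i(I),\ |I|\mu_i(I^\circ)/4\}.$$
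In particular, $d_i(I)\le|I|\mu_i(I^\circ)/4$.

*Proof.* The function $R_i-\ell$ is concave and vanishes at $a$ and $b$, so it is nonnegative. For any $t\in I$, the midpoint is a convex combination of $t$ and an endpoint, with weight at least $1/2$ on $t$. This gives the first upper bound. A device with breakpoint $\tau\in I^\circ$ contributes at most $\alpha_k(\tau-a)(b-\tau)/(b-a)\le\alpha_k|I|/4$ to $R_i-\ell$. The other devices contribute nothing. ∎

### C. Bilevel Formulation

The SO minimizes $\tilde\varphi(\boldsymbol\lambda)=\varphi(\boldsymbol\lambda,\mathbf R(\boldsymbol\lambda))$ over $\Lambda$. It knows $\Lambda$, $\rho$, and $c_0$. A *broadcast* announces a trial vector $\boldsymbol\lambda\in\mathbb R^N$ and returns $\mathbf R(\boldsymbol\lambda)$ exactly. As in the negotiation phase of [1], trial vectors need not belong to $\Lambda$ (see Remark 2).

With $C_{\rm tot}$ the total capacity of all devices, define
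$$M=\max_{\boldsymbol\lambda\in\Lambda}\|\boldsymbol\lambda\|_\infty+2\rho(|c_0|+C_{\rm tot}),\qquad K=MLW .$$
For $\boldsymbol\lambda\in\Lambda$ and nonnegative vectors $\mathbf R,\mathbf R'$ with sums at most $C_{\rm tot}$,
$$|\lambda_i-2\rho E(\mathbf R)|\le M,\qquad|\varphi(\boldsymbol\lambda,\mathbf R)-\varphi(\boldsymbol\lambda,\mathbf R')|\le M\|\mathbf R-\mathbf R'\|_1.\tag{2}$$
The second inequality follows from the first, which bounds $\partial\varphi/\partial R_i$.

## III. Solution: Multiscale Response Learning

### A. Approximate Stationary Point

Let $\mathbf u$ be uniform on the unit ball $\mathbb B\subset\mathbb R^N$, and let $\delta>0$. For $f:\mathbb R\to\mathbb R$, write
$$f_\delta(t)=\mathbb E f(t+\delta u_1),\qquad\sigma=\delta/\sqrt{N+2}.$$
Since $R_i$ depends only on $\lambda_i$, the approximate hypergradient $\mathbf g=\nabla\tilde\varphi_\delta$ of [1] has components
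$$g_i(\boldsymbol\lambda)=R_i(\lambda_i)+R_{i,\delta}'(\lambda_i)\big(\lambda_i-2\rho E(\mathbf R(\boldsymbol\lambda))\big).\tag{3}$$

**Definition 1 ([1]).** A point $\boldsymbol\lambda\in\Lambda$ is a $(\delta,\epsilon)$-Frank–Wolfe Stationary Point (FWSP) when
$$\mathcal G_\delta(\boldsymbol\lambda):=\max_{\mathbf z\in\Lambda}\langle\mathbf z-\boldsymbol\lambda,-\mathbf g(\boldsymbol\lambda)\rangle\le\epsilon .$$

Changing $\mathbf g$ by a vector $\mathbf v$ changes this gap by at most $\min\{W\|\mathbf v\|_1,D\|\mathbf v\|_2\}$.

Theorem 1 of [1] bounds the average expected gap of Bi-ZOL by two stepsize-dependent terms plus $C_{\rm bias}D\delta+C_{\rm noise}D$, where
$$C_{\rm bias}=(1+2\rho NL_R)L_R,\qquad C_{\rm noise}=4(2\pi)^{1/4}M_{\varphi2}NL_R .$$
Their bound $M_{\varphi2}$ on $\|\nabla_{\mathbf R}\varphi\|_2$ is at least $M$. Hence their noise term satisfies $C_{\rm noise}D\ge6K$. We will also use the implication
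$$|b_i|\le(1+2\rho L)L_i\sigma\ \text{ for all }i\quad\Longrightarrow\quad\|\mathbf b\|_2\le C_{\rm bias}\delta,\tag{4}$$
which holds because $L\le NL_R$ and $\sqrt N\sigma\le\delta$.

### B. Multiscale Response Learning Algorithm

The routine $\mathrm{Bisect}_i(Y,n)$ samples $R_i$ on an interval $Y\subset[0,\infty)$. It starts with the single cell $Y$ and samples its endpoints and midpoint. It then repeats the following step $n$ times: halve a cell of largest defect, and sample the midpoints of the two halves. It returns the error bound
$$e=2\min\{d_i(I): I\text{ was halved}\}.$$
If $Y$ is empty or a single point, it records no sample and returns $e=0$. All nodes run the routine simultaneously, using $2n+3$ broadcasts in total.

**Algorithm 1: Multiscale Response Learning (MRL)**

**Input:** $\delta>0$, an integer $n\ge1$, and $\boldsymbol\lambda^0\in\Lambda$.

**Initialize:** $\kappa_0=0$, $w_j=4(W+\delta)2^{-j}$, and $J=\lceil\log_2(4w_0/\sigma)\rceil$.

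**For** $j=0,\dots,J$:

1. **Windows.** Set $Y_{ij}=[\lambda^j_i-w_j,\lambda_i^j+w_j]\cap[\underline\lambda_i-\delta,\overline\lambda_i+\delta]\cap[0,\infty)$.
2. **Query responses.** Set $e_{ij}=\mathrm{Bisect}_i(Y_{ij},n)$ and $\eta_j=\sum_ie_{ij}/w_j$.
3. **Model.** Let $\hat R_i^j$ interpolate linearly the origin and all samples recorded so far at node $i$, extended by constants on both sides. Set $\Phi_j(\boldsymbol\lambda)=\varphi(\boldsymbol\lambda,\hat{\mathbf R}^j_\delta(\boldsymbol\lambda))$.
4. **Incentive update.** Choose
$$\boldsymbol\lambda^{j+1}\in\arg\min_{\boldsymbol\lambda\in\Lambda}\ \Phi_j(\boldsymbol\lambda)+\kappa_j\|\boldsymbol\lambda-\boldsymbol\lambda^j\|_\infty,$$
keeping $\boldsymbol\lambda^j$ if it is a minimizer.
5. **Penalty update.** Set $\kappa_{j+1}=\kappa_j+16M\eta_j$.

**Output:** $\mathbf x=\boldsymbol\lambda^{J+1}$.

The algorithm does not use the sensitivities $L_i$. Any known upper bound can replace $M$, both here and in the results.

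We also consider a *single-stage variant*. It performs steps 1–3 for $j=0$ and forms $\hat{\mathbf g}$ by substituting $\hat{\mathbf R}^0$ for $\mathbf R$ in (3). It returns a point $\mathbf x\in\Lambda$ with $\langle\hat{\mathbf g}(\mathbf x),\mathbf z-\mathbf x\rangle\ge0$ for all $\mathbf z\in\Lambda$. Such a point exists by Brouwer's theorem, applied to the continuous map $\boldsymbol\lambda\mapsto\mathrm{proj}_\Lambda(\boldsymbol\lambda-\hat{\mathbf g}(\boldsymbol\lambda))$.

### C. Algorithm Convergence

**Theorem 1.** Let Assumption 1 hold, let $\delta>0$ and $n\ge1$, and put
$$\xi=\frac{2560}{n^2}+2(J+1)2^{-n/6}.$$

1. (*Multiscale bound*) MRL uses at most $T=(J+1)(2n+3)$ broadcasts, and its output satisfies
$$\mathcal G_\delta(\mathbf x)\le19K\xi+C_{\rm bias}D\delta,\tag{5}$$
$$\tilde\varphi(\mathbf x)-\min_\Lambda\tilde\varphi\le12ML(W+\delta)\xi+2ML\sigma.\tag{6}$$
2. (*Bound without bias*) The single-stage variant uses at most $2n+3$ broadcasts, and its output satisfies
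$$\mathcal G_\delta(\mathbf x)\le\frac{4000\,LW(W+\delta)(1+2\rho L+M/\sigma)}{n^2}.\tag{7}$$

The proof is in the Appendix. The numerical constants have not been optimized.

Bound (5) has the same bias term as [1], and it replaces the constant noise term by $\tilde O(K/T^2)$. It holds with certainty at the final iterate. Since
$$J=O\big(\log(N(2+W/\delta))\big),$$
the bias can be made small at logarithmic cost. Bound (7) gives $O(\epsilon^{-1/2})$ broadcasts for every fixed $\delta$ and $N$.

**Corollary 1.** Let $0<\epsilon\le K$ and $\delta\le\epsilon/(2C_{\rm bias}D)$. MRL returns a $(\delta,\epsilon)$-FWSP with
$$O\Big(J\big(\sqrt{K/\epsilon}+\log J\big)\Big)$$
broadcasts. If also $\delta\le\epsilon/(4ML)$, the same point has cost within $\epsilon$ of the global minimum.

*Proof.* Take $n=\lceil\max\{450\sqrt{K/\epsilon},\,6\log_2(152(J+1)K/\epsilon)\}\rceil$. Then $19K\xi\le\epsilon/2$, and (5) gives the first claim. Under the additional condition, $\delta\le W/4$, and each term of (6) is at most $\epsilon/2$. ∎

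**Remark 1 (Goldstein gap).** The gap in [4], [5] is the smallest Frank–Wolfe gap over the convex hull of the Clarke subgradients of $\tilde\varphi$ within distance $\delta$. This hull contains $\mathbb E\nabla\tilde\varphi(\mathbf x+\delta\mathbf u)$. Since $\mathbb E|\delta u_i|\le\sigma$, the $i$th component of this vector differs from $g_i(\mathbf x)$ by at most $(2+2\rho L)L_i\sigma$. By (4), the Goldstein gap is at most $\mathcal G_\delta(\mathbf x)+2C_{\rm bias}D\delta$. It is also nonincreasing in $\delta$. Running MRL with radius $\min\{\delta,\epsilon/(6C_{\rm bias}D)\}$ thus attains Goldstein gap $\epsilon$ with $\tilde O(\sqrt{K/\epsilon})$ broadcasts, for every $\delta$. For load curtailment, this improves on the general $O(N\delta^{-1}\epsilon^{-3})$ rate of [5].

**Remark 2 (Trial vectors).** Each coordinate of a trial vector is within $\delta$ of its admissible range. The vector itself may lie outside the set $\Lambda+\delta\mathbb B$ probed by Bi-ZOL. If probes must stay in that set, replace each broadcast by $N$ broadcasts from $\Lambda+\delta\mathbb B$, the $i$th having the required $i$th coordinate. Theorem 1 then holds with $N$ times as many broadcasts.

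**Remark 3 (Computation).** Theorem 1 counts broadcasts. Step 4 globally minimizes a known nonconvex function, and the single-stage variant solves a variational inequality. We claim no polynomial running time for either. A cheaper option is to run ordinary Frank–Wolfe on $\Phi_0$, whose gradient is Lipschitz by Lemma 2. By [15], this reaches model gap $\epsilon$ with a number of linear minimizations polynomial in $1/\epsilon$, $1/\sigma$, and the problem constants. By Lemma 2, the vector $\nabla\Phi_0-\hat{\mathbf g}$ satisfies the premise of (4). The true gap is then at most $\epsilon+C_{\rm bias}D\delta$ plus the right side of (7). For fixed $L,M,W,\rho$ and $\delta\le W$, this option needs $O(N^{1/4}(\delta\epsilon)^{-1/2})$ broadcasts.

## IV. Limits: How Many Broadcasts Are Needed

### A. Lower Bounds

The following bounds allow arbitrary trial vectors and unlimited computation.

**Theorem 2.** There are absolute constants $c,\epsilon_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/10$, in the worst case over two-node instances with $K\le45$.

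1. A deterministic algorithm that returns a $(\delta,\epsilon)$-FWSP needs at least $c\epsilon^{-1/2}$ broadcasts.
2. A randomized algorithm that does so with probability at least $1/2$ needs at least $c\epsilon^{-2/5}$ broadcasts.
3. A randomized algorithm that returns a globally $\epsilon$-optimal point with probability at least $1/2$ needs at least $c\epsilon^{-1/2}$ broadcasts.

Parts 1 and 2 hold already for the box $\Lambda=[0,2]^2$.

Thus the deterministic rate (7) has the optimal order for fixed $\delta\le1/10$. When $\delta$ is polynomial in $\epsilon$, Corollary 1 is optimal up to one factor $\log(1/\epsilon)$. The exponents in parts 1 and 2 are those of integrating convex functions [16]. Our proof embeds that integration problem in Definition 1.

### B. Global Optimization over Boxes

Part 3 uses a constraint that couples the nodes. Without coupling, global optimization is exponentially cheaper than meeting Definition 1. The reason is a monotone marginal cost, a form of the hidden convexity used for pricing by Roth, Ullman, and Wu [17].

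**Proposition 2.** Let $\Lambda\subset[0,\infty)^N$ be a box, and suppose $L$ and $M$, or upper bounds used in their place, are known. Then $\tilde\varphi$ has a unique minimizer $\boldsymbol\lambda^\star$ on $\Lambda$. For $0<\zeta\le M$, a deterministic algorithm finds $\mathbf y\in\Lambda$ with $\|\mathbf y-\boldsymbol\lambda^\star\|_\infty\le\zeta$ using
$$O\big(\log(2+\rho L)\log(2M/\zeta)\big)$$
broadcasts and $O(N)$ arithmetic operations per broadcast.

## V. Conclusion

Learning the response curves on shrinking windows removes the noise term from the guarantee of [1]. It yields stationary and globally near-optimal incentives with $\tilde O(\epsilon^{-1/2})$ broadcasts over any compact convex set, and no deterministic algorithm has a better exponent.

Several questions remain open. For stationarity alone, the optimal randomized exponent lies between $2/5$ and $1/2$. We do not know whether the factor $J$ is necessary, or whether the dependence on $1/\delta$ in (7) can be made logarithmic. Our proofs use exact, concave, node-separable responses, so they do not cover measurement noise or activation costs.

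## Appendix

### A. Properties of the Bisection Routine

The next lemma refines the $n^{-2}$ interpolation bound by discounting breakpoints near a reference point $x$. The discount lets us sum the errors over all stages. The counting of dyadic cells is in the style of Birman and Solomyak [18].

**Lemma 1.** Let $Y\subset[0,\infty)$ be an interval with $0<|Y|\le2w$, and let $e=\mathrm{Bisect}_i(Y,n)$.

1. Any linear interpolant $\hat R_i$ of $R_i$ whose nodes include the recorded samples satisfies $0\le R_i-\hat R_i\le\min\{e,L_iw/2\}$ on $Y$.
2. For every $x$ with $Y\subset[x-2w,x+2w]$,
$$\frac ew\le\frac{512\,m}{n^2}+2L_i2^{-n/6},\qquad m=\int_Y\sqrt{|t-x|/w}\;d\mu_i(t).$$

*Proof.* When the cell defining $e$ was halved, every cell had defect at most $e/2$. Adding nodes only raises the interpolant of a concave function. Part 1 follows from Proposition 1, applied to those cells and to $Y$.

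For part 2, assume $e>0$. By Proposition 1, each of the $n$ halved cells satisfies
$$|I|\mu_i(I^\circ)\ge4d_i(I)\ge2e.\tag{8}$$
Put $r(I)=\mathrm{dist}(x,I)$. Call $I$ *near* if $r(I)<|I|$, and *far* otherwise.

**At least $n/2$ halved cells are near.** A near cell lies in the open interval $(x-2|I|,x+2|I|)$, so there are at most three at each depth. Hence some halved cell has depth at least $n/6-1$ and length at most $4w2^{-n/6}$. By (8), $e\le2wL_i2^{-n/6}$.

**At least $n/2$ halved cells are far.** For such a cell, define
$$q(I)=\frac{|I|}{\sqrt{w\,r(I)}},\qquad m(I)=\int_{I^\circ}\sqrt{|t-x|/w}\;d\mu_i(t).$$
By (8), $q(I)m(I)\ge\theta:=2e/w$. Since $|t-x|\le2r(I)$ on $I$, any family of far cells with disjoint interiors satisfies
$$\sum_Iq(I)\le\sqrt2\int_{x-2w}^{x+2w}\frac{dt}{\sqrt{w|t-x|}}=8,\qquad\sum_Im(I)\le m.$$
Passing to a proper subcell at least halves $q$. For each $k\in\mathbb Z$, the halved far cells with $2^k\le q(I)<2^{k+1}$ therefore have disjoint interiors. Their number is at most $\min\{8\cdot2^{-k},\,2^{k+1}m/\theta\}$.

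Summing two geometric series gives $\sum_k\min\{A2^{-k},B2^k\}\le4\sqrt{AB}$. Thus $n/2\le16\sqrt{m/\theta}$, which is $e/w\le512m/n^2$. ∎

### B. Smoothness Properties

**Lemma 2.** Let $V=\delta(1-u_2^2-\dots-u_N^2)^{1/2}$. Then $\mathbb E[1/V]\le1/\sigma$. If $f$ is $\ell$-Lipschitz, then
$$|f_\delta-f|\le\tfrac78\ell\sigma,\qquad f_\delta'(t)=\mathbb E\,\frac{f(t+V)-f(t-V)}{2V}.$$
In particular, $|f_\delta'|\le\ell$, and $f'_\delta$ is $(\ell/\sigma)$-Lipschitz.

*Proof.* Given $V$, the variable $\delta u_1$ is uniform on $[-V,V]$. Differentiating the conditional average gives the formula for $f'_\delta$, by dominated convergence.

Since $\mathbb E(\delta u_1)^2=\sigma^2$, we have $\mathbb EV^2=3\sigma^2$. Hence $\mathbb E|\delta u_1|=\mathbb EV/2\le\sqrt3\sigma/2<7\sigma/8$.

Let $\omega_N$ be the volume of the unit ball. Integrating over $(u_2,\dots,u_N)$ and using $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$ gives
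$$\mathbb E\frac1V=\frac{2\omega_{N-1}}{\delta\,\omega_N}=\frac{2\,\Gamma(N/2+1)}{\delta\sqrt\pi\,\Gamma((N+1)/2)}\le\frac{\sqrt{2(N+1)/\pi}}{\delta}\le\frac1\sigma.\qquad∎$$

Each model $\hat R_i^j$ is $L_i$-Lipschitz and satisfies $0\le\hat R_i^j\le R_i$. Thus each $\Phi_j$ is continuously differentiable, and (2) applies to the models and their smoothed versions. An empty or one-point window is contained in $\{0\}$, where every model is exact. The error bounds below therefore hold for such windows too.

### C. Localization of the Iterates

By step 4 and the triangle inequality,
$$\Phi_j(\mathbf y)\ge\Phi_j(\boldsymbol\lambda^{j+1})-\kappa_j\|\mathbf y-\boldsymbol\lambda^{j+1}\|_\infty\qquad\text{for all }\mathbf y\in\Lambda.\tag{9}$$

**Lemma 3.** For $0\le j\le J$, we have $\|\boldsymbol\lambda^{j+1}-\boldsymbol\lambda^j\|_\infty\le w_j/4$. Consequently, $\|\mathbf x-\boldsymbol\lambda^j\|_\infty\le w_j/2$. For $1\le j\le J$,
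$$|\Phi_j-\Phi_{j-1}|\le M\eta_{j-1}w_{j-1}\quad\text{on }\Lambda.\tag{10}$$

*Proof.* For $j=0$, the step is at most $W\le w_0/4$.

Suppose the step bound holds for $j-1$. Since $w_j+w_{j-1}/4\le w_{j-1}$, we get $Y_{ij}\subset Y_{i,j-1}$. The endpoints of $Y_{i,j-1}$ are already interpolation nodes, so stage $j$ changes the interpolant only inside that window. By Lemma 1,
$$|\hat R_i^j-\hat R_i^{j-1}|\le e_{i,j-1}\quad\text{on all of }\mathbb R .$$
Smoothing preserves this bound, and (2) gives (10).

Let $\Delta=\|\boldsymbol\lambda^{j+1}-\boldsymbol\lambda^j\|_\infty$. Using step 4, then (10), then (9) for stage $j-1$, we obtain
$$\kappa_j\Delta\le\Phi_j(\boldsymbol\lambda^j)-\Phi_j(\boldsymbol\lambda^{j+1})\le\kappa_{j-1}\Delta+2M\eta_{j-1}w_{j-1}.$$
If $\eta_{j-1}>0$, step 5 yields $\Delta\le w_{j-1}/8=w_j/4$. If $\eta_{j-1}=0$, then $\Phi_j=\Phi_{j-1}$ and $\kappa_j=\kappa_{j-1}$. In that case (9) shows that $\boldsymbol\lambda^j$ is a minimizer in step 4, so $\Delta=0$.

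Summing the steps gives the bound on $\|\mathbf x-\boldsymbol\lambda^j\|_\infty$. ∎

### D. Accumulated Error Bound

**Lemma 4.** For every node, $\sum_{j=0}^Je_{ij}/w_j\le L_i\xi$. Hence $\sum_j\eta_j\le L\xi$ and $\kappa_J\le16ML\xi$.

*Proof.* By Lemma 3, $Y_{ij}\subset[x_i-2w_j,x_i+2w_j]$. Apply Lemma 1 at every stage with the same reference point $x_i$, and let $m_j$ be the resulting weighted mass.

For fixed $t$, the numbers $\sqrt{|t-x_i|/w_j}$ form a geometric sequence with ratio $\sqrt2$. They are at most $\sqrt2$ whenever $t\in Y_{ij}$. Therefore
$$\sum_jm_j\le\frac{\sqrt2}{1-2^{-1/2}}\,L_i\le5L_i .$$
Summing the bounds of Lemma 1 proves the claim. ∎

### E. Proof of Theorem 1

Write $\hat R_i=\hat R_i^J$, $s_i=R'_{i,\delta}(x_i)$, and $\hat s_i=\hat R'_{i,\delta}(x_i)$. Let $E=E(\mathbf R(\mathbf x))$ and $\hat E=E(\hat{\mathbf R}_\delta(\mathbf x))$. By (3) and the chain rule,
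$$g_i(\mathbf x)=\partial_i\Phi_J(\mathbf x)+(s_i-\hat s_i)(x_i-2\rho\hat E)+b_i,\tag{11}$$
where
$$b_i=R_i(x_i)-\hat R_{i,\delta}(x_i)+2\rho s_i(\hat E-E).$$
We bound the contribution of each term of (11) to the gap.

**Bounding the model gap.** Apply (9) with $j=J$ and $\mathbf y=\mathbf x+t(\mathbf z-\mathbf x)$, and let $t\downarrow0$. For every $\mathbf z\in\Lambda$, Lemma 4 gives
$$\langle\mathbf z-\mathbf x,-\nabla\Phi_J(\mathbf x)\rangle\le\kappa_JW\le16K\xi .$$

**Bounding the sensitivity error.** Fix $0<v\le\delta$. Let $j\le J$ be the largest index with $v\le w_j/2$, which exists because $\delta\le w_0/2$. Then $w_j\le4v+w_J$. By Lemma 3, each of the points $x_i\pm v$ is negative or belongs to $Y_{ij}$. Lemmas 1 and 4 give
$$0\le(R_i-\hat R_i)(x_i\pm v)\le e_{ij}\le L_i\xi(4v+w_J).$$
By Lemma 2 and $w_J\le\sigma/4$,
$$|s_i-\hat s_i|\le L_i\xi\;\mathbb E\frac{4V+w_J}{2V}\le3L_i\xi .$$
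By (2), the second term of (11) contributes at most $3MLW\xi=3K\xi$.

**Bounding the bias error.** The point $x_i$ is negative or belongs to $Y_{iJ}$. By Lemmas 1 and 2,
$$|R_i(x_i)-\hat R_{i,\delta}(x_i)|\le\tfrac12L_iw_J+\tfrac78L_i\sigma\le L_i\sigma .$$
Thus $|\hat E-E|\le L\sigma$ and $|b_i|\le(1+2\rho L)L_i\sigma$. By (4), the last term of (11) contributes at most $C_{\rm bias}D\delta$. This proves (5).

**Bounding the cost.** On $[\underline\lambda_i-\delta,\overline\lambda_i+\delta]$, every model of node $i$ has error at most $e_{i0}$. By (2) and Lemma 2,
$$|\Phi_j-\tilde\varphi|\le M(\eta_0w_0+L\sigma)\quad\text{on }\Lambda,\text{ for all }j.$$
Step 4 gives $\Phi_j(\boldsymbol\lambda^{j+1})\le\Phi_j(\boldsymbol\lambda^j)$. The point $\boldsymbol\lambda^1$ minimizes $\Phi_0$, because $\kappa_0=0$. With (10), this yields
$$\Phi_J(\mathbf x)\le\min_\Lambda\Phi_0+M\sum_{j<J}\eta_jw_j .$$
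By Lemma 4, $\tilde\varphi(\mathbf x)-\min_\Lambda\tilde\varphi\le3Mw_0L\xi+2ML\sigma$, which is (6).

**The single-stage variant.** Apply Lemma 1 with reference point $\lambda_i^0$. Using $m\le\sqrt2L_i$ and $n^22^{-n/6}\le41$, we get
$$\bar e:=\sum_ie_{i0}\le1000\,Lw_0/n^2 .$$
On $\Lambda$, the response error at node $i$ is at most $e_{i0}$. The sensitivity error is at most $e_{i0}/\sigma$ by Lemma 2, and the mismatch error is at most $\bar e$. Subtracting as in (11) gives
$$\|\mathbf g-\hat{\mathbf g}\|_1\le\bar e\,(1+2\rho L+M/\sigma)\quad\text{on }\Lambda.$$
The gap of $\hat{\mathbf g}$ at the output is zero, so (7) follows. ∎

### F. Proof of Theorem 2

**Instances for parts 1 and 2.** Take $\Lambda=[0,2]^2$, $\rho=1/2$, $c_0=8$, and $R_2(t)=\min\{t_+,0.1\}$. Divide $[1,1+\delta/4]$ into $n$ cells of length $h=\delta/(4n)$.

For each cell $l$, node 1 has two devices with $\alpha=1/(2n)$. If the bit $\theta_l$ is $0$, their breakpoints are the two endpoints of the cell. If $\theta_l=1$, both are at its midpoint. For every $\boldsymbol\theta\in\{0,1\}^n$, we have $L=W=2$ and $M\le11.2$, so $K\le45$.

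Switching $\theta_l$ from $0$ to $1$ adds to $R_1$ a tent function supported on cell $l$, of height $h/(4n)$ and area $h^2/(8n)$. The answer to a broadcast therefore depends on at most one bit.

**Location of stationary points.** For $N=2$, the variable $X=\delta u_1$ has density $k(v)=2\sqrt{\delta^2-v^2}/(\pi\delta^2)$ on $[-\delta,\delta]$. We have
$$g_1(\mathbf x)=R_1(x_1)-sP,\qquad P=8-R_1(x_1)-R_2(x_2)-x_1,$$
where $s=R'_{1,\delta}(x_1)$ is the average of $\Pr(0<x_1+X<\tau)$ over the breakpoints $\tau$.

Let $\mathbf x$ be a $(\delta,\epsilon)$-FWSP with $\epsilon\le0.05$. On a box, the gap is a sum of nonnegative coordinate gaps. If $x_1<0.9$, then $s\ge1/2$ and $g_1<-2$. If $x_1>1.125$, then $s=0$ and $g_1\ge1$. Both cases give a gap above $1$.

Hence $x_1\in[0.9,1.125]$, which forces $|g_1(\mathbf x)|\le2\epsilon$. In this range $R_1(x_1)\in[0.9,1.025]$ and $P\in[5.75,6.2]$, so $1/8<s<1/5$. On the other hand:

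- If $x_1>1+\delta$, then $s\le\Pr(X<-3\delta/4)\le\sqrt7/(8\pi)<1/8$.
- If $x_1<1+3\delta/8$, then $s\ge\Pr(X<-3\delta/8)\ge\frac12-\frac3{4\pi}>1/5$.

For every $\boldsymbol\theta$, an FWSP thus satisfies
$$1+3\delta/8\le x_1\le1+\delta,\qquad|g_1(\mathbf x)|\le2\epsilon.\tag{12}$$

**Dependence on the bits.** Fix $\mathbf x$ with $x_1$ in the range (12). Then $R_1(x_1)$ and $P$ do not depend on $\boldsymbol\theta$. Moreover,
$$s=\int R_1(t)k'(x_1-t)\,dt,\qquad-k'(v)\ge\frac1{4\pi\delta^2}\ \text{ for }\delta/8\le v<\delta .$$
It follows that
$$g_1(\mathbf x)=a_0+\sum_{l=1}^na_l\theta_l,\qquad a_l\ge\frac{5.75}{4\pi\delta^2}\cdot\frac{h^2}{8n}\ge\frac1{300n^3}\quad(l\ge1),\tag{13}$$
with coefficients independent of $\boldsymbol\theta$.

**Part 1.** Let $n=\lfloor\epsilon^{-1/2}/50\rfloor$. Suppose a correct deterministic algorithm makes at most $n/2$ broadcasts, and run it on $\boldsymbol\theta=\mathbf 0$. At least $n/2$ bits can be switched to $1$ without changing any answer, and hence without changing the output. By (13), this raises $g_1(\mathbf x)$ by at least $1/(600n^2)>4\epsilon$. So (12) fails on one of the two instances, a contradiction.

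**Part 2.** We use the Littlewood–Offord inequality of Erdős [19]. For $m$ independent fair bits and coefficients $a_l\ge a>0$, the sum $\sum_la_l\theta_l$ lies in any given half-open interval of length $a$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$.

Let $n=\lfloor\epsilon^{-2/5}/40\rfloor$ and draw $\boldsymbol\theta$ uniformly. Consider an algorithm with at most $n/2$ broadcasts. Condition on its random seed and on the bits of the cells whose interiors it probes. Its output is then fixed, and at least $n/2$ bits remain independent and fair. By (12) and (13), its success probability is at most
$$(1+1200\epsilon n^3)\sqrt{2/n}\le\sqrt{2/n}+0.17 .$$
This is below $1/2$ for small $\epsilon$.

**Part 3.** Let $n=\lfloor1/(2\sqrt\epsilon)\rfloor$ and $H=1/n$. Take
$$\Lambda=\{(t,3-t):1\le t\le2\},\qquad c_0=20,\qquad\rho=H^2/3200 .$$
The function $r(t)=9t-2t^2$ is increasing and concave on $[0,2]$, and
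$$t\,r(t)+(3-t)\,r(3-t)=27 .$$
In the base instance, both responses interpolate $r$ on the grid of spacing $H/4$ in $[0,2]$, and are constant outside $[0,2]$. Divide $[1,2]$ into $n$ blocks of length $H$. Instance $l$ deletes the interior grid points of block $l$ from the interpolant of node 1. All these responses have the form (1), with $\alpha_k$ equal to the drops in slope, and $K\le45$.

The interpolation error on a cell of length $h$ is largest at the midpoint, where it equals $h^2/2$. The penalty $\rho E^2$ lies in $[0,H^2/8]$. In instance $l$, the cost is therefore at most $27-3H^2/8$ when $t$ is the midpoint of block $l$. It is at least $27-3H^2/32$ when $t$ is outside the open block. The difference exceeds $H^2/4\ge\epsilon$, so a successful output must have $t$ inside that block.

Fix the random seed and run an algorithm with $T$ broadcasts on the base instance. The first coordinates of its probes and output meet at most $T+1$ open blocks. On every other instance $l$, it behaves identically and fails. For uniform $l$, its success probability is at most $(T+1)/n$. Hence $T\ge n/2-1$. ∎

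### G. Proof of Proposition 2

Fix $p\in\mathbb R$, and let $R_i'$ denote the right derivative. For $t>0$, the right derivative of $(t-p)R_i(t)$ has the sign of $t+q_i(t)-p$, where $q_i=R_i/R_i'\in(0,\infty]$ is nondecreasing. On $[0,\infty)$, this function therefore strictly decreases up to
$$\inf\{t>0:t+q_i(t)\ge p\}$$
and strictly increases afterwards. The infimum is nondecreasing and $1$-Lipschitz in $p$. So is its projection $t_i(p)$ on $[\underline\lambda_i,\overline\lambda_i]$, which is the unique constrained minimizer.

Define $\psi(p)=p-2\rho E(\mathbf R(\mathbf t(p)))$. This function is continuous and $\psi(p)-p$ is nondecreasing. It has a unique zero $p^\star$, and $|p^\star|\le M$. For every $p$,
$$\tilde\varphi(\boldsymbol\lambda)=\sum_i(\lambda_i-p)R_i(\lambda_i)+\rho\Big(E(\mathbf R(\boldsymbol\lambda))-\frac p{2\rho}\Big)^2+pc_0-\frac{p^2}{4\rho}.$$
Taking $p=p^\star$ shows that $\boldsymbol\lambda^\star=\mathbf t(p^\star)$ is the unique global minimizer.

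The algorithm maintains $|p-p^\star|\le w$ and $\|\mathbf y-\boldsymbol\lambda^\star\|_\infty\le2w$. It starts from $p=0$, $w=M$, and any $\mathbf y\in\Lambda$.

The invariant implies $\|\mathbf y-\mathbf t(p)\|_\infty\le3w$. Ternary search at all nodes simultaneously finds $\mathbf y'\in\Lambda$ with
$$\|\mathbf y'-\mathbf t(p)\|_\infty\le w/(2+4\rho L)$$
in $O(\log(2+\rho L))$ broadcasts. One more broadcast gives $\hat\psi=p-2\rho E(\mathbf R(\mathbf y'))$, and $|\hat\psi-\psi(p)|\le w/2$.

If $\hat\psi\ge0$, then $p^\star\in[p-w,p+w/2]$. Otherwise $p^\star\in[p-w/2,p+w]$. Replace $p$ by the midpoint of that interval, $\mathbf y$ by $\mathbf y'$, and $w$ by $3w/4$. Since $\|\mathbf y'-\boldsymbol\lambda^\star\|_\infty\le3w/2$ for the old $w$, the invariant is preserved. After $O(\log(2M/\zeta))$ rounds, $2w\le\zeta$. ∎
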